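# Histogram trend filtering without false bumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the bumps of a histogram trend filter are real. For the piecewise linear filter we give a certificate that can be read off the fit. With prescribed probability, for every density and sample size, a certified fit has no more modes and no more log-scale inflections than the truth. For densities with nondegenerate inflections, we show that false inflections disappear at a normalized penalty of order $n^{-5/7}$. On these densities the least penalized certified fit recovers both counts exactly and attains the minimax squared error $n^{-4/5}$. The guarantee fails at every higher order: for any vanishing sequence of normalized penalties, there are monotone densities whose fits have a diverging number of modes.

## 1 Introduction

### 1.1 False bumps in density estimation

Let $y_1,\dots,y_n$ be independent draws from a density $f_0$ on the line. An estimate of $f_0$ is often read for its shape, with each peak or shoulder taken as a sign of a subpopulation. In introducing histogram trend filtering, Madrid Padilla and Scott (2015) point out that the consistency result of Good and Gaskins (1971) leaves room for many small false bumps. Their own guarantees bound integrated losses, so the same objection applies to them.

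This paper asks whether histogram trend filtering produces false bumps. The answer depends on the order of the filter. The piecewise linear version, which did best in their simulations, can be tuned to have three properties at once:

1. With prescribed probability it invents no modes or inflections, whatever the density and sample size.
2. It recovers the exact numbers of modes and inflections of a regular density.
3. It estimates such a density at the minimax rate, with no logarithmic factor.

For quadratic and higher orders, no vanishing deterministic choice of the normalized penalty has even the first property.

### 1.2 Histogram trend filtering

Take $D\ge3$ adjacent bins $I_1,\dots,I_D$ of width $\delta$, with midpoints $\xi_j$, counts $x_j$ and probabilities $p_j=\int_{I_j}f_0$. The filter of order $k$ with penalty $\tau>0$ is
$$\hat\theta=\arg\min_{\theta\in\mathbb R^D}\ \sum_{j=1}^D(e^{\theta_j}-x_j\theta_j)+\tau\|\Delta^{(k+1)}\theta\|_1,\tag{1}$$
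where $\Delta^{(k+1)}$ takes differences of order $k+1$. The solution is unique, and it exists once $k+1$ bins are occupied. Statements about fits refer to those that exist.

Put $\hat\lambda_j=e^{\hat\theta_j}$. To obtain $\hat f$, interpolate the points $(\xi_j,\hat\theta_j)$ linearly, extend linearly over the outer half bins, exponentiate and normalize. We take $k=1$ unless stated otherwise.

We count features on $\bigcup_jI_j$ in a way that needs no smoothness. Fix any version of $f_0$.

- The number of *modes* $M(f)$ is the supremum of those $m$ for which $f(t_1)>f(t_2)<f(t_3)>\dots<f(t_{2m-1})$ at some increasing points.
- A *chain* is a sequence $s_1<t_1<\dots<s_r<t_r$ with $f(s_i)+f(t_i)>0$. Its slopes are $\gamma_i=\log\{f(t_i)/f(s_i)\}/(t_i-s_i)\in[-\infty,\infty]$.
- The number of *inflections* $N(f)$ is the supremum of those $m\ge0$ for which some chain has $m+2$ slopes going strictly up and down in turn. It is zero if there is no such chain.

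For smooth positive $f$, $N(f)$ counts the sign changes of $(\log f)''$. It therefore detects shoulders as well as peaks.

Let $\varepsilon_j$ be the sign of $\hat\theta_{j-1}-2\hat\theta_j+\hat\theta_{j+1}$, with $\varepsilon_1=\varepsilon_D=0$. The indices with $\varepsilon_j\neq0$ are the *knots*. A *piece* is a set $Q=\{a,\dots,b\}$, where $a<b$ are consecutive among $1$, the knots and $D$. Write $\beta_Q$ for the slope of $\log\hat f$ on it, and put
$$n_Q=\sum_{j\in Q}x_j,\qquad d_Q=\varepsilon_a-\varepsilon_b,\qquad \sigma_Q=\operatorname{sign}(d_Q).$$
The piece is *turning* if $d_Q\ne0$. The fitted slope then has a local maximum on it if $\sigma_Q=1$, and a local minimum if $\sigma_Q=-1$.

A turning piece is *genuine* if the truth has a more extreme slope there, meaning that
$$\sigma_Q\,(p_{j+1}-e^{\beta_Q\delta}p_j)>0\quad\text{for some }a\le j<b.\tag{2}$$
The fit is *faithful* if all its turning pieces are genuine.

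## 2 Connections with previous work

Donoho (1988) showed that, without assumptions on $f_0$, the number of modes admits lower confidence bounds but no useful upper ones. The taut string supplies an estimate attaining such a lower bound, because it has the fewest modes in a tube around the empirical distribution function (Hartigan and Hartigan, 1985; Davies and Kovac, 2004). It corresponds to $k=0$ in (1). The essential histogram of Li, Munk, Sieling and Walther (2020) also has finite-sample shape guarantees. Both estimates are piecewise constant, and their squared error rate on smooth densities is $n^{-2/3}$ up to logarithms.

For $k=1$, problem (1) discretizes the estimator of Koenker and Mizera (2007). Its optimality conditions again describe a tube, as in Mammen and van de Geer (1997). That tube now surrounds the *integrated* distribution function, and the minimal modality argument does not carry over. The next theorem replaces it.

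For a block $Q$ of consecutive bins with positive probability, define
$$\zeta_Q=\frac{\sum_{j\in Q}jp_j}{\sum_{j\in Q}p_j},\qquad W_Q=\sum_{j\in Q}(j-\zeta_Q)x_j.$$
For fixed $Q$, the statistic $W_Q$ has mean zero and does not involve the fit.

**Theorem 1.** *Suppose every occupied bin has $p_j>0$, as holds almost surely. The following hold for every $\tau>0$.*

**Part A.** *A turning piece that is not genuine satisfies $\sigma_QW_Q\ge\tau|d_Q|$.*

**Part B.** *Suppose the fit is faithful, with turning pieces $Q_1,\dots,Q_r$ from left to right. Then $f_0$ has a chain with $s_i,t_i$ in the bins of $Q_i$ and $\sigma_{Q_i}(\gamma_i-\beta_{Q_i})>0$ for all $i$. Consequently*
$$M(\hat f)\le M(f_0),\qquad N(\hat f)\le N(f_0).$$
*If $f_0$ is log-concave, so is $\hat f$. If $\log f_0$ is absolutely continuous on the union of the bins, then $\mathrm{TV}\{(\log\hat f)'\}\le\mathrm{TV}\{(\log f_0)'\}$.*

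Part B has no discretization error, however coarse the bins. Its proof extends the classical fact that binning preserves log-concavity to any number of inflections.

The closest work on inflections concerns regression. Riedel (1997) obtains the correct shape asymptotically, at the optimal rate, by following a pilot estimate with a constrained fit. Davies, Kovac and Meise (2009) minimize the number of inflections over a multiscale confidence region and obtain pointwise errors of order $(\log n/n)^{2/5}$. They also suggest reading convexity off a total variation minimizer, but their shape guarantees concern the minimizer of the count. Dümbgen and Walther (2008) use local linear statistics, similar in spirit to $W_Q$, to find increases and decreases of a density.

Later work on total variation penalized likelihood gives risk bounds and limit theory (Bassett and Sharpnack, 2019; Sadhanala et al., 2022; Hou et al., 2026; Ki, Kim and Guntuboyina, 2026). We know of no earlier finite-sample bound on the false modes or inflections of (1) for any $k\ge1$.

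## 3 Main results

### 3.1 Guarantees for every density

Fix $\alpha\in(0,1)$ and put $\Lambda=\log(D^2/\alpha)$. Call a turning piece $Q=\{a,\dots,b\}$ *certified* if
$$\tau|d_Q|>(b-a)\sqrt{n_Q\Lambda/2}.\tag{3}$$
Thus a turning piece is certified when it is short enough relative to the penalty. For a block $B$ of bins, write $\mu_B=n\sum_{j\in B}p_j$.

**Theorem 2.** *Let $f_0$ be any density on $\mathbb R$.*

**Part A.** *Let the bins be fixed. With probability at least $1-\alpha$, simultaneously for all $\tau>0$, every certified piece is genuine.*

**Part B.** *Let $n\ge4$, and let the $D$ bins partition the range of the sample. Let $J_i$ be the bin index of $y_i$ and put $S^2=\sum_i(J_i-\bar J)^2$. With probability at least $1-\alpha$, the fit is faithful for all*
$$\tau\ge100\{1+\log(2/\alpha)\}\,S.$$

**Part C.** *Let the bins be fixed, and let $B$ consist of four consecutive blocks of $m$ bins each. Let $q_j$ be a positive geometric sequence. Suppose $np_j-q_j$ is at least $\eta$ on the first and third blocks and at most $-\eta$ on the other two, or the reverse. There is a universal constant $C$ such that, if*
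$$m\eta\ge C\big(\sqrt{\mu_B\Lambda}+\Lambda\big),$$
*then with probability at least $1-\alpha$ every fit with $\eta m^2/64\le\tau\le\eta m^2/32$ has a certified piece inside $B$.*

Part A holds along the whole solution path, so it remains valid after $\tau$ is chosen by AIC or cross-validation. Part B gives a universal penalty without assuming any moments. Its constant is crude, but Theorem 5 shows that its order cannot be reduced. Part C says that an inflection exceeding the local Poisson noise by a logarithmic factor is certified somewhere on the path, regardless of how $f_0$ behaves elsewhere.

### 3.2 Exact recovery and rates of convergence

In all asymptotic statements the bins partition $[0,1]$ and $n^{2/5}\le D\le n^{9/10}$. This includes the default $D\approx10n^{2/5}$ of Madrid Padilla and Scott. The *normalized penalty* is
$$\kappa=\frac{\tau}{nD^k}.$$

**Definition.** A density $f_0=e^{g_0}$ on $[0,1]$ is *regular* if $g_0$ is Lipschitz and there is a set $Z=\{0=z_0<\dots<z_{N_0+1}=1\}$ such that:

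1. On each $(z_i,z_{i+1})$ we have $\pm g_0''\ge c\operatorname{dist}(\cdot,Z)$ as measures, where $c>0$ and the sign alternates with $i$.
2. The derivative $g_0'$ is Lipschitz near each point of $Z$.

This covers every $g_0\in C^3[0,1]$ whose second derivative has only simple zeros. It also allows kinks away from $Z$.

**Theorem 3.** *Let $f_0$ be regular and let $\kappa=\kappa_n\to0$.*

**Part A.** *If $n^{5/7}\kappa\to\infty$, then with probability tending to one the fit is faithful, $M(\hat f)=M(f_0)$ and $N(\hat f)=N(f_0)$. Moreover*
$$\int_0^1(\log\hat f-\log f_0)^2=O_P\big(n^{-4/5}+\kappa^{5/4}\big).$$

**Part B.** *If $n^{5/7}\kappa\to0$, $N_0\ge1$ and $g_0$ is $C^3$ near $z_1$, then $N(\hat f)\to\infty$ in probability.*

The usual minimax tuning for total variation classes is $\kappa\asymp n^{-4/5}$. By Part B, it produces a diverging number of false inflections. By Part A, every penalty in the window
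$$n^{-5/7}\ll\kappa\le n^{-16/25}$$
removes them and keeps the rate $n^{-4/5}$.

The error bound depends on $f_0$ only through the constants in the definition. Regularity survives small $C^2$ perturbations away from $Z$, so the classical lower bound for twice differentiable densities shows that $n^{-4/5}$ is the minimax rate.

### 3.3 Model selection

Let $\hat\tau$ be the smallest of $1,2,4,\dots$ at which every turning piece is certified. It exists because the fit has no knots for large $\tau$.

**Theorem 4.** *For fixed bins, any density and any $n$, the fit at $\hat\tau$ is faithful with probability at least $1-\alpha$. If $f_0$ is regular and $\alpha=1/n$, then this fit has $M(\hat f)=M(f_0)$ and $N(\hat f)=N(f_0)$ with probability tending to one, and*
$$\int_0^1(\log\hat f-\log f_0)^2=O_P(n^{-4/5}).$$

The selected estimate is an ordinary solution of (1). It needs no shape constraint and no refitting.

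## 4 Examples and discussion

### 4.1 Comparison with kernel methods

A kernel estimate needs a bandwidth of order at least $n^{-1/7}$ to keep its spurious inflections bounded (Mammen, 1995; Riedel, 1997; both count on the original scale). For a second-order kernel, the squared bias is then of order at least $n^{-4/7}$. Histogram trend filtering avoids this cost. Along a convex or concave stretch the penalty telescopes, so in our error bound a larger penalty costs accuracy only near $Z$.

To illustrate (3), take $D=400$ and $\alpha=0.05$. An interior turning piece with $b-a=10$ and 300 observations is certified once $\tau$ exceeds about 237. The first claim of Theorem 4 also covers discontinuous densities, such as the mixture of five shifted exponentials simulated by Madrid Padilla and Scott. For that density the selected fit has at most five modes with probability at least $1-\alpha$.

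### 4.2 Comparison with other penalties

Neither a smaller universal penalty nor a higher order will work.

**Theorem 5.** *Let $\kappa=\kappa_n$ be deterministic.*

**Part A.** *If $k\ge1$, $f_0$ is uniform and $\sqrt n\,\kappa\to0$, then $M(\hat f)\to\infty$ in probability.*

**Part B.** *If $k\ge2$ and $\kappa\to0$, there are nondecreasing densities $f_{0,n}$ on $[0,1]$, converging uniformly to $1$, under which $M(\hat f)\to\infty$ in probability.*

For uniform data $S\asymp D\sqrt n$, so Part A matches the order in Theorem 2B.

The failure in Part B comes from bias. When $k=1$, the fitted slope attains each extreme on a whole piece, and the optimality conditions determine the sign of a residual moment on that piece. When $k\ge2$, an extreme can occur at a single point, where the bias can have either sign.

## 5 Conclusion

The protection against false modes that the taut string gives at order zero extends to order one, where it also covers inflections. It extends no further under deterministic tuning. On regular densities it costs nothing in the rate of convergence. We have not determined what happens at $\kappa\asymp n^{-5/7}$, and we make no claim about the rate of the selected fit for irregular densities.

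## Appendix A. Proof of technical results

The constants $c,C>0$ may change from line to line. In Sections A.4–A.6 they may depend on $k$ and on the regularity constants.

### A.1 Preliminaries

The optimality conditions for (1) are
$$x-\hat\lambda=\tau(\Delta^{(k+1)})^{\mathsf T}u,\qquad\|u\|_\infty\le1,\qquad\langle u,\Delta^{(k+1)}\hat\theta\rangle=\|\Delta^{(k+1)}\hat\theta\|_1.\tag{4}$$
Hence $\sum_j\hat\lambda_j=\sum_jx_j$, and for every vector $\phi$,
$$|\langle x-\hat\lambda,\phi\rangle|\le\tau\|\Delta^{(k+1)}\phi\|_1.\tag{5}$$

For a block $B$, let $\omega(B)$ be the maximum of $|\sum_{j\in B'}(x_j-np_j)|$ over its sub-blocks $B'$. If $B$ has $m$ bins, its *tent* $\phi$ equals $\min(i,m+1-i)$ on the $i$th bin and zero outside $B$. The tent has sum at least $m^2/4$ and satisfies $\|\Delta^{(2)}\phi\|_1\le4$. It is also a sum of at most $m$ indicators of sub-blocks. For $k=1$, therefore,
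$$|\langle\hat\lambda-np,\phi\rangle|\le4\tau+m\,\omega(B).\tag{6}$$

We use two probability inequalities. For independent random signs $e_l$, Lévy's inequality gives
$$\mathrm E\max_{i\le i'}\Big|\sum_{l=i}^{i'}e_la_l\Big|\le2\|a\|_2.\tag{7}$$
Next, let $X=\max_h|\sum_{i\le m}h(Y_i)|$, where the $Y_i$ are i.i.d. and $h$ ranges over finitely many centered functions with $|h|\le K$ and variance at most $\nu^2$. Bousquet's (2002) inequality implies that, with probability at least $1-e^{-t}$,
$$X\le2\,\mathrm EX+\nu\sqrt{2mt}+4Kt/3.\tag{8}$$

Symmetrization and (7), applied to the sorted sample, give $\mathrm E\,\omega(B)\le4\sqrt{\mu_B}$. So for fixed $B$ and $t\ge1$,
$$\mathrm P\{\omega(B)>10\sqrt{\mu_Bt}+2t\}\le e^{-t}.\tag{9}$$

### A.2 Proof of Theorem 1

**Part A.** For $k=1$, condition (4) reads $x_j-\hat\lambda_j=\tau(u_{j-1}-2u_j+u_{j+1})$. Here $u_0=u_1=u_D=u_{D+1}=0$, and $u_j=\varepsilon_j$ at knots. For $\zeta\in[a,b]$, summation by parts gives
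$$\frac1\tau\sum_{j=a}^b(j-\zeta)(x_j-\hat\lambda_j)=(u_a-u_b)+(\zeta-a)(u_a-u_{a-1})+(b-\zeta)(u_{b+1}-u_b).$$

Write $\sigma=\sigma_Q$. Either $a=1$ or $u_a=\sigma$, and either $b=D$ or $u_b=-\sigma$. So the last two terms are nonnegative after multiplication by $\sigma$. Choosing $\zeta$ to be $\hat\zeta=\sum_Qj\hat\lambda_j/\sum_Q\hat\lambda_j$, we obtain
$$\sigma\sum_{j\in Q}(j-\hat\zeta)x_j\ge\tau|d_Q|.$$
In particular $n_Q>0$, so $\zeta_Q$ is defined.

If $Q$ is not genuine, then $\sigma p_j/\hat\lambda_j$ is nonincreasing on $Q$. Chebyshev's association inequality with weights $\hat\lambda_j$ gives $\sigma(\hat\zeta-\zeta_Q)\ge0$. Adding $\sigma(\hat\zeta-\zeta_Q)n_Q$ to the left side above proves the claim.

**Part B.** Write $\sigma_i,\beta_i$ for $\sigma_{Q_i},\beta_{Q_i}$. All knots between consecutive turning pieces have the same sign. Hence $\sigma_{i+1}=-\sigma_i$ and $\sigma_i(\beta_i-\beta_{i+1})>0$. Choose $j_i$ satisfying (2) for $Q_i$. These indices strictly increase.

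Define on all of $\mathbb R$ the function
$$E_j^\beta(y)=p_je^{\beta y}\Big/\int_{I_j}e^{\beta t}\,dt,$$
which has the same integral as $f_0$ over $I_j$. There are therefore interior points $s_i\in I_{j_i}$ and $t_i\in I_{j_i+1}$ with
$$\sigma_i(f_0-E_{j_i}^{\beta_i})(s_i)\le0\le\sigma_i(f_0-E_{j_i+1}^{\beta_i})(t_i).\tag{10}$$
By (2), $\sigma_i(E_{j_i+1}^{\beta_i}-E_{j_i}^{\beta_i})>0$ everywhere. Combining this with (10) gives
$$\sigma_if_0(t_i)>\sigma_ie^{\beta_i(t_i-s_i)}f_0(s_i),$$
which is the required inequality for $\gamma_i$.

It remains to arrange $t_i<s_{i+1}$ when both points lie in one bin $I_j$, with interior $(v,w)$. Suppose this is impossible, and let $z$ be the infimum of the admissible $t_i$. Then no admissible $s_{i+1}$ exceeds $z$, and $v<z<w$. Thus $\sigma_i(f_0-E_j^{\beta_i})<0$ on $(v,z)$, and $\sigma_i(f_0-E_j^{\beta_{i+1}})<0$ on $(z,w)$. Integrating,
$$\sigma_ip_j<\sigma_ip_j+\sigma_i\int_v^z\big(E_j^{\beta_i}-E_j^{\beta_{i+1}}\big).$$
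The last term is nonpositive, because of two exponentials with equal mass on a bin, the one with larger slope has less mass on each initial segment. This contradiction shows that the chain exists.

We now derive the consequences. They are trivial if there are no knots. Otherwise $N(\hat f)=r-2$. The $\gamma_i$ go up and down in the same pattern as the $\beta_i$, with larger steps, so $N(f_0)\ge r-2$. The same observation gives the claim on log-concavity. It also gives the variation bound, since the $\gamma_i$ are averages of $(\log f_0)'$ over successive disjoint intervals.

Finally, suppose $M(\hat f)=m\ge2$. The fitted slopes pass through $m-1$ successive pairs of signs $(-,+)$. In each corresponding maximal run of pieces with one sign, the steepest piece is turning, and its $\sigma_Q$ is that sign. On the associated pairs $(s_i,t_i)$, the density $f_0$ falls and rises alternately. Hence $M(f_0)\ge m$. ∎

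### A.3 Proof of Theorem 2

**Part A.** Fix a block $Q=\{a,\dots,b\}$ of positive probability. Given $n_Q$, the statistic $W_Q$ is a sum of $n_Q$ independent centered variables with range at most $b-a$. Hoeffding's inequality gives
$$\mathrm P\{|W_Q|>(b-a)\sqrt{n_Q\Lambda/2}\}\le2e^{-\Lambda}.$$
There are fewer than $D^2/2$ blocks with $a<b$. A union bound and Theorem 1A finish the proof.

**Part B.** Condition on the two sample extremes. The other $m=n-2$ indices are i.i.d. copies of a variable $J$ with probabilities proportional to $p_j$. Let $J$ have mean $\mu$ and variance $\nu^2$. The functions $h_Q(j)=(j-\zeta_Q)1_Q(j)$ are centered, are bounded by $D-1$, and have variance at most $\nu^2$. Put $X=\max_Q|\sum_{i\le m}h_Q(J_i)|$. We first show that $\mathrm EX\le16\nu\sqrt m$.

Symmetrize, sort the sample, and write
$$h_Q(j)=(j-\mu)1_Q(j)-(\zeta_Q-\mu)1_Q(j).$$
By (7), the first term contributes at most $2\nu\sqrt m$ to the symmetrized expectation.

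For the second term, let $A(j)=\mathrm E(J-\mu\mid J\ge j)$, which is nondecreasing on the support of $J$. If $\zeta_Q>\mu$, the ratios $(\zeta_Q-\mu)/A(j)$ lie in $[0,1]$ and are nonincreasing along $Q$. Abel summation then bounds $|(\zeta_Q-\mu)\sum_ie_i1_Q(J_i)|$ by the maximum in (7) with $a_i=A(J_i)$. Hardy's inequality, applied to the quantile function of $J$, gives
$$\|A(J)\|_{L^2}\le2\|(J-\mu)_+\|_{L^2}.$$
The case $\zeta_Q<\mu$ is symmetric. Altogether,
$$\mathrm EX\le2(2+4\sqrt2)\nu\sqrt m\le16\nu\sqrt m.$$

Take $t=\log(2/\alpha)$. Maurer and Pontil (2009, Theorem 10) show that for $m$ i.i.d. variables in $[0,1]$, the population standard deviation exceeds the sample one by more than $\sqrt{2t/(m-1)}$ with probability at most $e^{-t}$. Both end bins are occupied, so $D-1\le\sqrt2S$. Outside an event of probability $\alpha/2$, it follows that $\nu\sqrt m\le\sqrt2S(1+2\sqrt t)$.

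The two extremes together contribute at most $D-1$ to $|W_Q|$. By (8), with probability at least $1-\alpha$,
$$\max_Q|W_Q|\le\sqrt2S\big\{(32+\sqrt{2t})(1+2\sqrt t)+4t/3+1\big\}<100(1+t)S.$$
Now apply Theorem 1A.

**Part C.** Use (9) with $t=\Lambda$. If $C$ is large, then with probability at least $1-\alpha$,
$$\omega(B)<m\eta/8,\qquad\sqrt{\{\mu_B+\omega(B)\}\Lambda/2}<m\eta/128.$$
For the stated $\tau$, the right side of (6) on each of the four blocks is less than $\eta m^2/4$. So the tent averages of $\hat\lambda-q$ alternate in sign over the blocks, and $\hat\theta-\log q$ alternates in sign at four successive points of $B$.

Since $\log q$ is affine, $B$ contains knots of both signs. It therefore contains a piece with $|d_Q|=2$. For this piece $b-a<4m$ and $n_Q\le\mu_B+\omega(B)$. The right side of (3) is then less than $\eta m^2/32\le2\tau$. ∎

### A.4 Proof of Theorem 3

We need three lemmas. For a piece $Q$, let $\ell=|Q|/D$, and let $\rho$ be the largest distance to $Z$ from a point in its bins. Since $Z$ is finite, $\rho\ge c\ell$.

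**Lemma 6.** *If $f_0$ is regular and $\tau\ge1$, every piece satisfies*
$$c\,\ell^3\rho\le\kappa/\ell+\omega(Q)/n.$$

*Proof.* If $|Q|$ is below a fixed constant, then $\ell^4\le CD^{-4}\le C/(nD)\le C\kappa$, which suffices. Otherwise, let $L$ be the affine function with $n\int_{I_j}e^L=\hat\lambda_j$ for $j\in Q$.

The bins of $Q$ contain an interval of length $8h\ge c\ell$ at distance at least $\rho/2$ from $Z$. Translate it to $[-4h,4h]$. On this interval one of $\pm(g_0-L)$, call it $\psi$, satisfies $\psi''\ge\gamma=c\rho$. There are two cases.

- We have $\psi\le-\gamma h^2$ throughout $[-h,h]$.
- We have $\psi(y)>-\gamma h^2$ at some $y\in[-h,h]$. Strong convexity then gives $\psi\ge\gamma h^2$ at distances between $2h$ and $3h$ on one side of $y$.

In either case, $f_0-e^L$ has constant sign and magnitude at least $c\rho\ell^2$ on a block of $m\ge c\ell D$ whole bins. By (6),
$$c\rho\ell^2(n/D)m^2\le4\tau+m\,\omega(Q).$$
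Divide by $nm$. ∎

**Lemma 7.** *Let $f_0$ be regular. There are random variables $R_n=O_P(n^{-4/5})$, not depending on $\tau$, with the following property. For large $n$ and small $\kappa$, every faithful fit with a knot has $\log\hat f$ Lipschitz with constant $C$, and*
$$\int_0^1(\log\hat f-g_0)^2\le C(R_n+n^{-4/5}+\kappa^{5/4}).$$

*Proof.* Write $\Delta=\Delta^{(2)}$, $\theta^0_j=\log(np_j)$, $h=\hat\theta-\theta^0$ and $\|h\|^2=D^{-1}\sum_jh_j^2$.

The largest and smallest fitted slopes occur on turning pieces. Theorem 1B therefore bounds both $(\log\hat f)'$ and its variation by constants.

Each $D(\theta^0_{j+1}-\theta^0_j)$ lies between the extremes of $g_0'$ on the two bins involved. These slopes are thus bounded, and $|(\Delta\theta^0)_j|\le CD^{-2}$ near $Z$. On three bins where $g_0$ is concave, $(\Delta\theta^0)_j\le0$ by Prékopa's theorem. On three where it is convex, $(\Delta\theta^0)_j\ge0$ by Hölder's inequality. Hence $D\|\Delta\theta^0\|_1\le C$.

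Both $\hat\lambda$ and $np$ sum to $n$, so all their entries are of order $n/D$. It follows that $n^{-1}\langle\hat\lambda-np,h\rangle\ge2c_0\|h\|^2$ for a constant $c_0>0$, and that $h$ belongs to
$$\mathcal H=\{h:\ \|h\|_\infty+D\|\Delta^{(1)}h\|_\infty+D\|\Delta h\|_1\le C\}.$$

Define
$$R_n=\sup_{h\in\mathcal H}\{n^{-1}\langle x-np,h\rangle-c_0\|h\|^2\}.$$
Elements of $\mathcal H$ interpolate to differences of bounded Lipschitz convex functions. So $\mathcal H$ has sup-norm entropy at most $C\epsilon^{-1/2}$ (Bronshtein, 1976). Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum of the empirical process over a bounded class of $L^2$ radius $r$ by $C\mathcal J\{1+\mathcal J/(r^2\sqrt n)\}$, where $\mathcal J$ is the bracketing entropy integral. Here $\mathcal J\le Cr^{3/4}$. For $r\ge r_n=n^{-2/5}$ this gives
$$\mathrm E\sup_{h\in\mathcal H,\ \|h\|\le r}n^{-1}\langle x-np,h\rangle\le Cn^{-1/2}r^{3/4}.$$
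Markov's inequality on dyadic shells yields
$$\mathrm P(R_n>Kr_n^2)\le\frac CK+\sum_{i\ge1}\frac{C2^{3i/4}}{K+c_04^{i-1}},$$
which tends to zero as $K\to\infty$. Thus $R_n=O_P(n^{-4/5})$.

To control the penalty we use an interpolating sign vector, a device from Dalalyan, Hebiri and Lederer (2017) and Ortelli and van de Geer (2021). Pair (4) with $h$. For any $v$ with $\|v\|_\infty\le1$, use $\|\Delta\hat\theta\|_1\ge\langle v,\Delta\hat\theta\rangle$ to get
$$c_0\|h\|^2\le R_n+\kappa D\big\{\|\Delta\theta^0\|_1-\langle v,\Delta\theta^0\rangle\big\}+\kappa D\,|\langle\Delta^{\mathsf T}v,h\rangle|.$$

Put $w=\max(\kappa,n^{-4/5})^{1/4}$ and $v_j=V(\xi_j)$, where $|V|\le1$ and $|V''|\le Cw^{-2}$. Choose $V$ to vanish within $w$ of $Z$ and to equal the sign of $g_0''$ beyond distance $2w$. Only $O(wD)$ indices contribute to the last two terms. These terms are at most $C\kappa w$ and $C\kappa w^{-3/2}\|h\|$ respectively. Therefore
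$$\|h\|^2\le C(R_n+\kappa w+\kappa^2w^{-3})\le C(R_n+\kappa^{5/4}+n^{-1}).$$
Finally, $\log\hat f-g_0=h_j+O(1/D)$ on $I_j$, and $D^{-2}\le n^{-4/5}$. ∎

For the last lemma, a *peak* of a sequence is a triple of indices whose middle value strictly exceeds the other two. Peaks are *separate* if they span disjoint intervals.

**Lemma 8.** *Let $k\ge1$ and fix $K$. Consider $3K$ consecutive blocks of $m=\lfloor\ell_nD\rfloor\to\infty$ bins each. Suppose that, uniformly on these blocks,*
$$np_j=q_j\{1+o((n\ell_n)^{-1/2})\},$$
*where $q_j\propto e^{\beta\xi_j}$ with $\beta$ fixed, $q_j\asymp n/D$ and $\max q_j/\min q_j\to1$. If $\kappa=o(\ell_n^{k+1/2}n^{-1/2})$, then for every $r$,*
$$\liminf_n\mathrm P(\hat\theta-\log q\text{ has at least }r\text{ separate peaks})\ge\mathrm P\{\mathrm{Bin}(K,1/3)\ge r\}.$$

*Proof.* Fix a nonzero $\phi\ge0$ in $C_c^\infty(0,1)$. If block $i$ starts after index $a_i$, put
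$$\psi^i_j=\phi\{(j-a_i)/m\}/(mq_j).$$
Then $\|\psi^i\|_\infty\le C/(n\ell_n)$ and $\|\Delta^{(k+1)}\psi^i\|_1\le Cm^{-k}/(n\ell_n)$. By (5),
$$|\langle\hat\lambda-x,\psi^i\rangle|\le C\kappa\ell_n^{-k-1}=o((n\ell_n)^{-1/2}).$$

The means of the $\langle x,\psi^i\rangle$ agree up to $o((n\ell_n)^{-1/2})$. Center these variables and multiply by $\sqrt{n\ell_n}$. Along subsequences, their covariance matrix tends to $aI-b\mathbf 1\mathbf 1^{\mathsf T}$ with $a>0$, and Lindeberg's theorem applies. The limit is exchangeable and has no ties. So the ranking of the $\langle\hat\lambda,\psi^i\rangle$ is asymptotically uniform.

Up to a common factor, these numbers are weighted averages of $\hat\lambda_j/q_j$ over the blocks. Group the blocks in threes. Each group whose middle average is largest contains a peak. Under a uniform ranking, these events are independent with probability $1/3$. ∎

**Proof of Part A.** We have $W_Q=\sum_Q(j-\zeta_Q)(x_j-np_j)$, and summation by parts gives $|W_Q|\le(b-a)\omega(Q)$. By Theorem 1A, a turning piece that is not genuine has $\omega(Q)/n\ge\kappa/\ell$. Lemma 6 then gives
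$$\omega(Q)\ge cn\max(\kappa/\ell,\ \ell^3\rho).\tag{11}$$

Put $\ell_i=2^i\kappa^{1/5}$ for $i\in\mathbb Z$. A piece with $\ell_i/2<\ell\le\ell_i$ lies in a window $[l\ell_i,(l+2)\ell_i]$ with $l\in\mathbb Z$. For each integer $r\ge1$, at most $C$ such windows have distance from $Z$ in $[(r-1)\ell_i,r\ell_i)$. The piece then has $\rho\ge cr\ell_i$. If it satisfies (11), the block $B$ of bins inside its window has
$$\omega(B)\ge cn\kappa^{4/5}G_{i,r},\qquad G_{i,r}=\max(2^{-i},r2^{4i})\ge\max(1,2^i).$$

Since $\mu_B\le Cn2^i\kappa^{1/5}$, we can apply (9) with $t=c'n\kappa^{7/5}G_{i,r}$ for a small constant $c'$. For large $n$, it bounds the probability of this event by $e^{-t}$. Because $\sum_{i,r}e^{-G_{i,r}}<\infty$, a union bound gives
$$\mathrm P(\text{the fit is not faithful})\le C\exp(-c'n\kappa^{7/5})\to0.$$

A fit without knots has a single piece with $\ell=1$. Lemma 6 excludes this with probability tending to one, since $\omega(\{1,\dots,D\})=O_P(\sqrt n)$. Lemma 7 now gives the rate. Together with the Lipschitz bound, it also gives uniform convergence of $\log\hat f$ to $g_0$ in probability.

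The counts $M(f_0)$ and $N(f_0)$ are finite, and each is witnessed by finitely many strict inequalities. With probability tending to one, $\hat f$ satisfies the same inequalities, so its counts are at least as large. Theorem 1B gives the reverse bounds.

**Proof of Part B.** Take $\ell_n=\epsilon_nn^{-1/7}$, where $\epsilon_n\to0$ slowly enough that $\ell_nD\to\infty$ and $n^{5/7}\kappa=o(\epsilon_n^{3/2})$. Place the blocks of Lemma 8 next to $z_1$.

Since $g_0''(z_1)=0$, the function $g_0$ differs on these blocks from its tangent $L$ at $z_1$ by $O(\ell_n^3)=o((n\ell_n)^{-1/2})$. The lemma therefore applies with $q_j=n\int_{I_j}e^L$. If $\hat\theta-\log q$ has $r$ separate peaks, then $N(\hat f)\ge2r-2$. Let $K\to\infty$. ∎

### A.5 Proof of Theorem 4

The first claim follows from Theorem 2A. Now let $f_0$ be regular and $\alpha=1/n$. Consider the power of two $\tau^*$ whose normalized penalty $\kappa^*$ lies in $[n^{-2/3},2n^{-2/3})$.

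By (9) and a union bound, with probability tending to one every block $Q$ of length $\ell$ satisfies $\omega(Q)\le C\sqrt{n\ell\log n}$ and $n_Q\le Cn\ell$. On this event, Lemma 6 shows that every piece at $\tau^*$ has
$$\ell\le C\{(\kappa^*)^{1/5}+(\log n/n)^{1/7}\}\le Cn^{-2/15}.$$
The right side of (3), divided by $nD$, is then at most
$$C\ell^{3/2}\sqrt{\log n/n}\le Cn^{-7/10}\sqrt{\log n}=o(\kappa^*).$$
So all turning pieces at $\tau^*$ are certified, and $\hat\tau\le\tau^*$.

With probability tending to one, the fit at $\hat\tau$ is faithful and, by Lemma 6, has a knot. Lemma 7 holds for all such fits at once, so the error is $O_P(n^{-4/5}+n^{-5/6})$. The counts are recovered as in Theorem 3A. ∎

### A.6 Proof of Theorem 5

**Part A.** Apply Lemma 8 with $\ell_n=1/(3K)$ and $q_j=n/D$, and let $K\to\infty$. After conditioning on the extremes, the same argument covers bins that partition the sample range.

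**Part B.** For those $n$ with $\kappa\le n^{-3/4}$, use the uniform density and Part A. So assume $\kappa>n^{-3/4}$, and put $r=k+1$. We construct increasing bin probabilities whose noiseless fit has many peaks, and then show that noise cannot remove them.

*A building block.* Let
$$H(t)=\frac1{k!}\sum_{i=0}^r(-1)^i\binom ri(t-i)_+^k$$
be the B-spline supported on $[0,r]$. Since $k\ge2$, its derivative is continuous and is a nonconstant polynomial on each $[i,i+1]\subset[0,r]$. Hence $H'$ attains its negative minimum on a finite set $F$.

There is a function $U\in C_c^\infty(-1,r+1)$ with
$$|U|\le1,\qquad U(i)=(-1)^i\ \ (0\le i\le r),\qquad(-1)^rU^{(r+1)}>0\text{ on }F.$$
To construct it, first meet the first two conditions with $U''(i)\neq0$ and $|U|<1$ away from these integers. At each $t_0\in F$, add $K_0(t-t_0)^{r+1}\chi\{(t-t_0)/\eta\}$. Here $\chi$ is a smooth cutoff equal to one near zero, and $K_0$ is chosen to meet the third condition. As $\eta\to0$, these additions tend to zero in $C^2$ and vanish to first order at the integers. So they preserve the first two conditions.

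Put $V=(-1)^rU^{(r)}$. Since $V'>0$ on $F$, a small fixed $\epsilon>0$ gives $\min(H'+\epsilon V')>\min H'$. We can therefore choose $\beta>0$ with
$$\min(\beta+H')<0<\min(\beta+H'+\epsilon V').\tag{12}$$

*The densities.* Set
$$m=\lceil D\kappa^{1/(k+2)}\log(1/\kappa)\rceil,\qquad w=m/D,\qquad A=\kappa w^{-r}/\epsilon.$$
Since $\kappa\to0$ and $\kappa^{1/(k+2)}\ge n^{-3/16}$, we have
$$m\to\infty,\qquad w\to0,\qquad A/w\to0,\qquad A^2\sqrt n\to\infty.$$

Let $\pi(j)=\binom{j-1}k$ for $j\ge1$ and $\pi(j)=0$ otherwise. Define
$$H_m(j)=m^{-k}\sum_{i=0}^r(-1)^i\binom ri\pi(j-im).$$
This sequence vanishes outside $[0,rm]$. Its $r$th forward difference is supported on the points $im$, where it has sign $(-1)^i$. Uniformly in $j$, $H_m(j)=H(j/m)+o(1)$ and $m\{H_m(j+1)-H_m(j)\}=H'(j/m)+o(1)$.

Place as many disjoint intervals $(j_l-m,\ j_l+(r+1)m)$ as fit in $[1,D-r]$, with $j_l$ integers. There are of order $1/w$ of them. Put
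$$\theta^*_j=\gamma+A\Big\{\beta j/m+\sum_lH_m(j-j_l)\Big\},\qquad u^*_j=\sum_lU\{(j-j_l)/m\},$$
where $\gamma$ makes $\lambda^*=e^{\theta^*}$ sum to $n$. With $\Delta$ the $r$th forward difference, define $p$ by
$$np=\lambda^*+\tau\Delta^{\mathsf T}u^*.$$
Then $\sum_jp_j=1$, $\|u^*\|_\infty\le1$ and $\langle u^*,\Delta\theta^*\rangle=\|\Delta\theta^*\|_1$.

The variation of $\theta^*$ is $O(A/w)=o(1)$, and $\tau m^{-r}=\epsilon An/D$. So both $\lambda^*_j$ and $np_j$ equal $\{1+o(1)\}n/D$. On the $l$th interval, with $t=(j-j_l)/m$,
$$p_{j+1}-p_j=\frac A{Dm}\{\beta+H'(t)+\epsilon V'(t)+o(1)\}.$$
Outside these intervals the same formula holds with $H'=V'=0$. By (12), $p$ is increasing for large $n$. Take $f_{0,n}=Dp_j$ on $I_j$.

*The fit.* Put $h=\hat\theta-\theta^*$. Compare the objective (1) at $\hat\theta$ and $\theta^*$, using $\|\Delta\hat\theta\|_1\ge\langle u^*,\Delta\hat\theta\rangle$. This gives
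$$\sum_j\lambda^*_j(e^{h_j}-1-h_j)\le\langle x-np,h\rangle.\tag{13}$$

Let $\bar\theta$ be $\hat\theta$ clipped to $[\log(n/D)-1,\log(n/D)+1]$. For large $n$, we have $|\hat\theta_j-\bar\theta_j|\le C(e^{h_j}-1-h_j)$. Also $\max_j|x_j-np_j|=o_P(n/D)$ by (9). So with probability tending to one, $\langle x-np,\hat\theta-\bar\theta\rangle$ is at most half the left side of (13).

Fix $K$ and consider the event $M(\hat f)\le K$. On it, $\bar\theta-\theta^*$ has variation at most $4K+1$. Summation by parts bounds $\langle x-np,\bar\theta-\theta^*\rangle$ by $(4K+1)\,\omega(\{1,\dots,D\})$. On this event, therefore,
$$D^{-1}\sum_j(e^{h_j}-1-h_j)=O_P(n^{-1/2}).\tag{14}$$

By (12), the function $\beta t+H(t)$ rises and then falls. So each of our intervals contains three successive blocks of at least $cm$ bins, with $\theta^*$ on the middle block exceeding its values on the other two by at least $3cA$. Either $\hat\theta$ has a peak in that interval, or $|h_j|\ge cA$ throughout one of the three blocks.

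At most $K$ of the intervals contain a peak, while their number diverges. The left side of (14) is thus at least $cA^2$. Since $A^2\sqrt n\to\infty$, we conclude that $\mathrm P\{M(\hat f)\le K\}\to0$. ∎

## References

Bassett, R. and Sharpnack, J. (2019). Fused density estimation: theory and methods. *J. R. Stat. Soc. B* 81.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.

Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* 32.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* 37.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

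Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* 36.

Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* 58.

Hartigan, J. A. and Hartigan, P. M. (1985). The dip test of unimodality. *Ann. Statist.* 13.

Hou, Y., Zhao, Z., Li, Y. and van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: univariate). arXiv:2602.16259.

Ki, D., Kim, A. K. H. and Guntuboyina, A. (2026). Nearly log-concave density estimation. arXiv:2612.34126.

Koenker, R. and Mizera, I. (2007). Density estimation by total variation regularization. In *Advances in Statistical Modeling and Inference*. World Scientific.

Li, H., Munk, A., Sieling, H. and Walther, G. (2020). The essential histogram. *Biometrika* 107.

Madrid Padilla, O. H. and Scott, J. (2015). Nonparametric density estimation by histogram trend filtering. arXiv:1509.04348.

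Mammen, E. (1995). On qualitative smoothness of kernel density estimates. *Statistics* 26.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49.

Riedel, K. S. (1997). Piecewise convex function estimation: pilot estimators. *Ann. Statist.* 25. See also arXiv:1803.03903.

Sadhanala, V., Bassett, R., Sharpnack, J. and McDonald, D. J. (2022). Exponential family trend filtering on lattices. arXiv:2209.09175.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
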